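# Which State Controls Can Be Merged? Exact and Approximate Merging in LLaMA-Style Transformers with Continuous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

State-based fine-tuning adds small controls to the hidden states of a frozen Transformer. These controls are usually regarded as unmergeable, so recent work lowers their inference cost by evaluating fewer of them. We study when they can be removed by changing the weights. Our results concern nondegenerate causal Transformers with RMSNorm, softmax attention and SwiGLU, on continuous inputs. Almost every choice of weights is nondegenerate.

First, a collection of low-rank linear subblock controls with invertible skip maps is exactly mergeable **if and only if every skip map is orthogonal**. Necessity holds against merged models of any depth and width. For almost every invertible routed control, no model of any size reproduces the function with fewer invertible controls. Second, for weak linear controls with arbitrary read and write sites, we determine the best error attainable by a nearby model with $C$ linear controls. Up to constants depending on the backbone and input set, it is the $(C+1)$-st largest of an explicit list of defects. For $C=0$ and almost every backbone, this holds against all weights of the same architecture. Finally, the mergeable controls have nearly as many degrees of freedom as unrestricted low-rank controls with the same parameter budget.

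## 1 Introduction

A LoRA update (Hu et al., 2022) can be added to the pretrained weights and then costs nothing at inference. State-based methods such as Parallel Control (Zhang et al., 2025) and Mixture-of-Control (Nguyen et al., 2026) target training memory, but leave their controls in the deployed network. SURF (Anonymous, 2026) reduces this overhead by placing one routed control around each group of layers. Its analysis shows that several controls consolidate exactly in a linear network. In a smooth network they consolidate up to second order, using a boundary control built from the backbone's Jacobians.

This line of work assumes that state controls cannot be merged. The assumption cannot be checked one layer at a time, since a merge may change every weight and let distant layers compensate for one another. Indeed, orthogonal edits of the residual stream do merge through a global change of basis (Ashkboos et al., 2024; Li et al., 2026). The known local obstructions do not decide mergeability for the whole network (Li et al., 2026). Two questions remain:

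($\mathcal{RQ}1$) Which state controls can be merged if every weight, and even the model size, may change?

($\mathcal{RQ}2$) When merging is impossible, how many control evaluations must remain, and what error results from keeping fewer?

Our approach is to read the controls off the input–output function. At large input norm, each normalization contributes the square root of a quadratic form. A generic control introduces a new form, whereas additional layers and neurons do not. Counting square roots therefore counts interventions.

For nondegenerate LLaMA-style backbones on continuous inputs, our contributions are as follows:

- **Exact merging.** We bound the number of invertible controls in any model that reproduces a controlled Transformer, whatever its size. The bound characterizes the mergeable invertible low-rank linear subblock controls. It also shows that generic invertible SURF controls admit no exact reduction in number (Theorem 3.2 and Corollary 3.3).
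- **Approximate merging.** For weak linear controls, we give matching upper and lower bounds on the error of the best nearby model with $C$ controls. For full merging and almost every backbone, the lower bound allows arbitrary weights of the same architecture (Theorem 3.4).
- **Capacity of mergeable controls.** Rotation controls keep a fraction $1-\frac{r+1}{2d-r}$ of the degrees of freedom of rank-$r$ controls at width $d$. Nearby weight updates that reproduce them can require rank growing linearly with depth, up to $\lfloor d/2\rfloor$ (Proposition 3.5).

## 2 Motivation

### 2.1 Backbones and Controls

The backbone has width $d\ge4$ and $L$ subblocks, counting attention and feed-forward modules separately. On an input $X\in(\mathbb R^d)^n$ it computes

$$z_0=EX,\qquad z_\ell=\Phi_\ell(z_{\ell-1}):=z_{\ell-1}+f_\ell(N(z_{\ell-1})),\qquad F(X)=U\,N(z_L). \tag{1}$$

Matrices and the normalization $N(x)=x/\sqrt{|x|^2+\varepsilon}$, with $\varepsilon>0$, act token-wise. RMSNorm gains are absorbed into adjacent matrices, and $E$ and $U$ are untied. Each $f_\ell$ has one of two forms:

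- A sum of SwiGLU neurons $u\mapsto\sigma(w\cdot u)(w\cdot u)Du$, where $\sigma$ is the logistic function and $D=bb'^\top$.
- A sum of causal softmax heads with scores $u_p^\top K^{p-p'}u_{p'}$ and value–output matrices $V=W_OW_V$. Here $K^m:=W_Q^\top\mathsf R^mW_K$ for a fixed rotary matrix $\mathsf R$, and the superscript on $K$ is an index.

We assume that $E$ is square and $U$ has at least $d$ rows. Each subblock has at least $d$ neurons, or total value dimension at least $d$. The weights are denoted by $\theta$.

Following SURF, partition the subblocks into consecutive groups $c=1,\dots,C$, with frozen transitions $F_c$. A controlled group performs

$$z\mapsto F_c(z)+g_c(z),\qquad g_c(x)=\sum_q\rho_{c,q}(x)M_{c,q}x,\qquad \rho_c(x)=\operatorname{softmax}(\operatorname{TopK}(W_cx)), \tag{2}$$

with ties broken by index. SURF uses a shared pool of rank-one matrices. We call a control **linear** if its pool is a single matrix $M_c$, and call $T_c=I+M_c$ its skip map. Parallel Control is the linear case with one subblock per group.

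A control is **invertible** if every convex combination of the matrices $I+M_{c,q}$ is invertible. This holds whenever all $\|M_{c,q}\|<1$. Matrix norms are operator norms unless marked otherwise.

### 2.2 Normalization as the Obstacle to Merging

Linear controls with arbitrary read and write sites take the form

$$z_\ell=\Phi_\ell(z_{\ell-1})+\sum_{0\le s<\ell}M_{\ell s}z_s. \tag{3}$$

Write $F_{\theta,M}$ for the resulting function and $T_\ell=I+M_{\ell,\ell-1}$. We call $M_{\ell s}$ a **bypass** if $s\le\ell-2$. Layer-wise and group-level linear controls are bypasses.

For orthogonal $Q_0,\dots,Q_L$, replacing each state $z_\ell$ by $Q_\ell^\top z_\ell$ preserves the function and changes the parameters by

$$\begin{gathered}E\to Q_0^\top E,\qquad f_\ell\to Q_\ell^\top f_\ell(Q_{\ell-1}\,\cdot),\qquad U\to UQ_L,\\ T_\ell\to Q_\ell^\top T_\ell Q_{\ell-1},\qquad M_{\ell s}\to Q_\ell^\top M_{\ell s}Q_s\quad(s\le\ell-2).\end{gathered} \tag{4}$$

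This is the computational invariance of Ashkboos et al. (2024). If there are no bypasses and all $T_\ell$ are orthogonal, then $Q_0=I$ and $Q_\ell=T_\ell\cdots T_1$ remove every control.

Without normalization, the same change of basis would remove any invertible skip maps. With normalization, it leaves each subblock dividing by a different norm. We show next that no choice of weights repairs this.

## 3 Methodology

This section states the results. All proofs are in Appendix A.

Our lower bounds use only two-token inputs. If the normalized tokens are $(v,u)$, a subblock's output at the second position is a linear function of $v$ plus $\sum_i\sigma(a_i)\,o_i$, where

$$\begin{aligned}&\text{neuron:}&a&=w\cdot u,&o&=(w\cdot u)Du,\\&\text{head:}&a&=u^\top K^0u-u^\top K^1v,&o&=V(u-v).\end{aligned} \tag{5}$$

We call the polynomials $a_i$ **gates**. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$.

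**Assumption 3.1** (Nondegenerate backbone).

- (A1) $E$ is invertible and $U$ is injective.
- (A2) All $w$, $D$, $V$, $K^1$ and $K^0+(K^0)^\top$ are nonzero. Different neurons have different $|w|$, and different heads have different $\|K^1\|_F$.
- (A3) Any set of at most three gates has linearly independent differentials at some point of the manifold $\mathbb S\times\mathbb S$.
- (A4) In each subblock, the ranges of the matrices $D$ or $V$ span $\mathbb R^d$. In each feed-forward subblock, the vectors $w$ span $\mathbb R^d$.

These conditions hold outside a proper algebraic subset of the weights (Appendix A.1).

### 3.1 Exact Merging and the Number of Interventions

A **competitor** is any network of the form (1)–(2) whose controls are invertible. Its depth, width, numbers of heads and neurons, weights, normalization constants, groups, pools and routers are arbitrary. It need not satisfy Assumption 3.1 or the size conditions of Section 2.1. Groups with zero control are not counted.

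**Theorem 3.2** (Interventions Are Visible in the Function). *Let $F$ have a backbone satisfying (A1)–(A2) and $C$ invertible controls. Suppose a competitor with $\widetilde C$ controls agrees with $F$ on a nonempty open set of two-token inputs.*

**(i) Linear case.** *Suppose the controls of $F$ are linear. Set $P_0=E$ and $P_c=T_cP_{c-1}$. Let $\kappa$ be the number of distinct quadratic forms among $|P_0x|^2,\dots,|P_Cx|^2$, up to scale. Then*
$$\widetilde C\ge\kappa-1 .$$

**(ii) Routed case.** *Suppose each router of $F$ has pairwise distinct rows. Suppose also that no product $(I+M_{c',q_{c'}})\cdots(I+M_{c,q_c})$ over consecutive groups $c,\dots,c'$, with $c\le c'$, is a scalar multiple of an orthogonal matrix. Then*
$$\widetilde C\ge C .$$

**Corollary 3.3** (Mergeability). *Assume (A1)–(A2).*

*(a) Let every subblock carry an invertible linear control $M_\ell$ of rank less than $d$. A control-free Transformer (1) of some size computes the same function if and only if every $I+M_\ell$ is orthogonal. In that case the original architecture suffices, for all inputs of all lengths.*

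*(b) Parameterize the controls (2) by their routers and by factors $M_{c,q}=B_{c,q}A_{c,q}$ of any positive inner dimensions, shared across groups or not. For almost every parameter value giving invertible controls, no competitor computes the same function with fewer controls.*

The exact consolidation available in linear networks thus fails generically here. Retraining the backbone, enlarging it and enlarging the feature pool together do not save a single evaluation.

### 3.2 The Error of Approximate Merging

An exact impossibility could hide a negligible error. We now determine the order of that error for the general wiring (3). Define the **defect** of a block by

$$\delta_{\ell s}=\begin{cases}\big\|(T_\ell^\top T_\ell)^{1/2}-I\big\|,&s=\ell-1,\\[2pt] \|M_{\ell s}\|,&s\le\ell-2.\end{cases}$$

Let $\Delta_1(M)\ge\Delta_2(M)\ge\cdots$ be the sorted defects, padded with zeros, and let $\|M\|=\max_{\ell,s}\|M_{\ell s}\|$. Fix $n\ge2$ and a compact set $\mathcal X\subset(\mathbb R^d)^n$ with nonempty interior. Write $\|\cdot\|_{\mathcal X}$ for the supremum norm on $\mathcal X$, over all output positions. In this subsection, $\theta'$ has the same architecture as $\theta$.

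**Theorem 3.4** (Sharp Order of the Merging Error).

**(i) Keeping $C$ controls.** *If $\theta$ satisfies Assumption 3.1, there are $\beta,\gamma,\eta>0$, depending on $\theta$ and $\mathcal X$, such that for all $\|M\|\le\gamma$ and all $C\ge0$,*
$$\beta\,\Delta_{C+1}(M)\ \le\ \inf_{\theta',M'}\|F_{\theta,M}-F_{\theta',M'}\|_{\mathcal X}\ \le\ \beta^{-1}\Delta_{C+1}(M). \tag{6}$$
*The infimum is over $\|\theta'-\theta\|\le\eta$ and $\|M'\|\le\eta$, where $M'$ has at most $C$ nonzero blocks, of any ranks and at any sites.*

**(ii) Full merging with unrestricted weights.** *For almost every $\theta$, there are $\beta,\gamma>0$ such that for all $\|M\|\le\gamma$,*
$$\beta\,\Delta_1(M)\ \le\ \inf_{\text{all }\theta'}\|F_{\theta,M}-F_{\theta',0}\|_{\mathcal X}\ \le\ \beta^{-1}\Delta_1(M).$$

**(iii) Controls of any strength.** *Fix a nonempty set of blocks, parameterize them as $B_{\ell s}A_{\ell s}$ with positive inner dimensions, and set the other blocks to zero. For almost every $(\theta,A,B)$, the infimum in (ii) is positive.*

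**Where to intervene.** The upper bound in (6) is constructive. Use (4) to make every skip map symmetric positive definite, then keep the $C$ blocks of largest defect. Among the models in (i), moving the controls, raising their ranks and retraining the weights improves on this rule by at most a constant factor.

**The cost of coarsening.** A subblock control is charged only for its departure from orthogonality, whereas a bypass is charged its full norm. For almost every backbone, no weak nonzero layer-wise or group-level linear control merges into the same architecture, even when its skip map is orthogonal.

The error in (6) is of first order in the defect. This is consistent with SURF's second-order consolidation bound, whose boundary control is not linear.

### 3.3 Controls with No Inference Overhead

Let $2r\le d$. Using the same factors $B_\ell\in\mathbb R^{d\times r}$ and $A_\ell\in\mathbb R^{r\times d}$ as Parallel Control, define a **rotation control** on each subblock by

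$$\Omega_\ell=B_\ell A_\ell-(B_\ell A_\ell)^\top,\qquad M_\ell=2(I-\Omega_\ell)^{-1}\Omega_\ell .$$

Then $I+M_\ell$ is the Cayley transform of $\Omega_\ell$, a parameterization also used in orthogonal fine-tuning (Qiu et al., 2023). It is orthogonal, so these controls merge exactly at every strength. Since $\operatorname{rank}M_\ell\le2r$, they cost $O(dr)$ operations per token during training.

**Proposition 3.5** (Capacity of Mergeable Controls). *Let $\theta$ satisfy Assumption 3.1.*

*(a) Distinct sufficiently small tuples $(\Omega_\ell)$ give distinct functions. Rotation controls therefore realize a family of dimension $Lr(2d-2r-1)$. Unrestricted rank-$r$ subblock controls realize dimension at most $Lr(2d-r)$.*

*(b) Let $j<j'$ be feed-forward subblocks. There are arbitrarily weak rotation controls with the following property. Every control-free $\theta'$ with $\|\theta'-\theta\|\le\eta$ that computes the same function changes some weight matrix by rank at least $\min\{r(j'-j),\lfloor d/2\rfloor\}$. Here $\eta$ is the constant of Theorem 3.4(i).*

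## 4 Related Work

**State-Based Tuning.** Zhang et al. (2025), Nguyen et al. (2026) and Anonymous (2026) develop the controls that motivate this paper. Adila et al. (2026) compare steering with weight updates to first order and separate the two within a block with a fixed feature map. Our lower bounds concern the whole network and allow its features to change.

**Merging and Changes of Basis.** The sufficiency in Corollary 3.3(a) is not new. It follows from the invariance of Ashkboos et al. (2024), and Li et al. (2026) state it for orthogonal edits after a block. Li et al. also catalogue local obstructions to merging, while noting that these do not decide whole-network mergeability. Mijoski and Karbevski (2026) study whether an MLP can absorb its own skip connection. We supply whole-network necessity, the intervention count and the error bounds.

**Identifiability.** Recovering a network from its complex singularities goes back to Fefferman (1994). The closest technical work is Konda (2026), who proves that generic control-free LLaMA-style decoders are identifiable from soft tokens and computes the rank of their parameter map. That work expands at large input norm and isolates heads, neurons and ordered pairs of them by residues. We use the same expansion, and Lemmas A.1 and A.4 follow the same residue strategy. Konda's comparisons are between control-free models of equal depth, and stability is not treated. We allow controls on both sides, handle competitors of any depth through a branch count, and obtain error bounds. Continuing functions outside a countable set, as in Lemma A.3, is a device from topological Galois theory (Khovanskii, 2014).

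## 5 Conclusion and Limitations

**Conclusion.** In the setting studied here, invertible low-rank linear subblock controls merge exactly when their skip maps are orthogonal. Generic invertible controls cannot be exactly reproduced with fewer interventions at any model size. For weak linear controls, the merging error is governed by non-orthogonality and by bypasses. Within that class, zero inference overhead is attained at the finest control granularity.

**Limitations.** First, our lower bounds use continuous inputs. We do not prove them for a fixed discrete vocabulary, or for architectures with other activations or additional normalizations. Second, the any-size result concerns exact equality and does not exclude accurate approximation by a larger model. It also does not decide the case of strong orthogonal controls spanning several subblocks. Finally, the constants in Theorem 3.4 are not explicit, and Proposition 3.5 counts degrees of freedom without predicting task accuracy. We report no experiments.

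## A Theoretical Results

### A.1 Preliminaries

**Genericity of Assumption 3.1.** Each requirement says that certain polynomials in $\theta$ do not all vanish, so one example for each suffices. Only (A3) needs comment. Number the gates $i=1,2,3$. For a neuron take $w=e_i$. For a head take $W_Q=pe_i^\top$ and $W_K=p'e_i^\top$ with $p^\top\mathsf Rp'=1$. Gate $i$ is then a nonconstant function of $(v_i,u_i)$ alone. Since $d\ge4$, these six variables are part of a local coordinate system on $\mathbb S\times\mathbb S$.

**Notation.** Extend the dot product bilinearly to $\mathbb C^d$, and set
$$\Sigma=\{u\cdot u=1\},\qquad \Lambda=\{u\cdot u=0\},\qquad \Pi_u=I-uu^\top.$$
The varieties $\Sigma^2$ and $\Lambda^2$ are irreducible, and $\Lambda$ spans $\mathbb C^d$. A meromorphic identity on $\mathbb S$ or $\mathbb S\times\mathbb S$ extends to $\Sigma$ or $\Sigma^2$. The poles of $\sigma$ are the odd multiples of $\mathrm i\pi$. They are simple with residue one, and $\sigma'=\sigma-\sigma^2$.

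**Lemma A.1** (Separating gates). *Assume (A3). Consider a polynomial in the $\sigma(a_i)$ whose coefficients are polynomial functions on $\Sigma^2$, and in which each monomial involves at most two gates. If it vanishes on $\mathbb S\times\mathbb S$, all its coefficients vanish.*

*Proof.* Suppose not. Among monomials with nonzero coefficient, choose a set $J$ of involved gates of maximal size. Among those involving exactly $J$, choose the lexicographically largest exponent $(e_i)_{i\in J}$, and let $p$ be its coefficient. The case $J=\varnothing$ is immediate.

On a dense Zariski-open set $O\subset\Sigma^2$, we have $p\ne0$, and the gates in $J\cup\{k\}$ have independent differentials for every $k$. The image of $O$ under $(a_i)_{i\in J}$ is constructible with nonempty interior. It therefore contains a nonempty Zariski-open set, and hence a tuple $(\pi_i)$ of poles of $\sigma$. Every other gate has nonzero differential along the corresponding fiber. We can thus pick a point of this fiber at which no other gate is at a pole.

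Use the $a_i-\pi_i$ as some of the local coordinates there. By our choices, only the selected monomial contributes to the Laurent coefficient of $\prod_{i\in J}(a_i-\pi_i)^{-e_i}$. That coefficient is the value of $p$, which is nonzero. This is a contradiction. □

**Lemma A.2** (Top degree). *If a polynomial vanishes on $\Sigma^2$, its top homogeneous part vanishes on $\Lambda^2$.*

*Proof.* For $u\in\Lambda\setminus\{0\}$, the point $tu+\bar u/(2t\,u\cdot\bar u)$ lies in $\Sigma$. Substitute such curves for both variables and let $t\to\infty$. □

A **program** on an open interval $J$ is a finite list of real-analytic functions beginning with the coordinate $\zeta$. Each later entry is one of the following: an entire function of earlier entries, the reciprocal of an earlier entry with no zero on $J$, or the square root of an earlier entry that is positive on $J$.

**Lemma A.3** (Counting branches). *For a program with $m$ square roots, there is a countable set $Z\subset\mathbb C$ such that the list continues analytically along every path that starts in $J$ and avoids $Z$. Loops at a point of $J\setminus Z$ produce at most $2^m$ germs of the list.*

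*Proof.* Construct $Z$ by induction along the list. The continuations of the earlier entries lie on one connected Riemann surface over $\mathbb C$, which is second countable by the Poincaré–Volterra theorem. An entry whose reciprocal or root is taken is holomorphic on this surface and not identically zero. It has countably many zeros, and we add their projections to $Z$.

Continuation preserves the defining equations of the program. These determine each germ from the earlier ones, except for one sign at each square root. □

### A.2 Proof of Theorem 3.2 and Corollary 3.3

Write the two input tokens as $(x',x)$.

*Step 1 (fixing the active features).* Process the controls of each network in order. On a connected open set where the earlier active sets are constant, the next routing scores are analytic. Any two of them coincide identically or differ on a dense open subset. After shrinking the open set, all active sets are therefore constant.

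Fix these active sets for all inputs, keeping the softmax over each of them. The two resulting functions are real-analytic on $(\mathbb R^d)^2$ and agree on an open set. Hence they agree everywhere. We work with these functions from now on.

*Step 2 (expanding $F$).* Use the input $(tx',tx)$ and let $t\to+\infty$. All subblock outputs stay bounded.

In case (ii), the router rows are distinct and the skip maps are invertible. We can therefore choose, one group at a time, a nonempty open set $O$ of inputs on which one active feature has the strictly largest leading score, at each control and position. The other features have exponentially small weights. Up to exponentially small errors, each control then acts linearly. Define $P_c$ from the dominant features at the second position, and $P_c'$ from those at the first. By hypothesis the forms $|P_cx|^2$ are pairwise nonproportional, so set $\kappa=C+1$. In case (i), take $P'_c=P_c$ and let $O$ consist of all pairs of nonzero tokens.

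A subblock $\ell$ in group $c=c(\ell)$ has limiting normalized inputs
$$v_\ell=\frac{P'_{c-1}x'}{|P'_{c-1}x'|},\qquad u_\ell=\frac{P_{c-1}x}{|P_{c-1}x|}.$$
The final state at the second position is $tP_Cx+P_C\sum_\ell P_{c(\ell)}^{-1}f_\ell(v_\ell,u_\ell)+o(1)$. With $u_*=P_Cx/|P_Cx|$, the output there is $h_0+h_1/t+o(1/t)$, where

$$h_0=Uu_*,\qquad h_1=\frac{U\,\Pi_{u_*}P_C}{|P_Cx|}\sum_\ell P_{c(\ell)}^{-1}f_\ell(v_\ell,u_\ell). \tag{7}$$

Let $q_1,\dots,q_\kappa$ represent the proportionality classes of the forms $|P_cx|^2$. Assign subblock $\ell$ to the class of $|P_{c(\ell)-1}x|^2$. Every class contains a subblock, except possibly that of $|P_Cx|^2$. For a class $\alpha$, put
$$\omega_\alpha=\sum_{\ell\in\alpha}P_{c(\ell)}^{-1}\big[f_\ell(v_\ell,u_\ell)-f_\ell(v_\ell,-u_\ell)\big].$$

*Step 3 (no class cancels).* We claim that $x\wedge\omega_\alpha\not\equiv0$ whenever $\alpha$ contains a subblock.

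Choose one of the matrices $P=P_{c-1}$ read by this class. The others are positive multiples of $QP$ with $Q$ orthogonal. Thus $(v_\ell,u_\ell)=(Q_\ell v,Q_\ell u)$, where $u=Px/|Px|$ and $(v,u)$ ranges over $\mathbb S\times\mathbb S$. In case (i) this uses $P'_c=P_c$. In case (ii) the class is a single group, and $Q_\ell=I$.

Absorb $Q_\ell$ and $PP_{c(\ell)}^{-1}$ into the weights of $f_\ell$. This preserves (A2). We must show that $u\wedge\sum_{\ell\in\alpha}[f_\ell(v,u)-f_\ell(v,-u)]$ is not identically zero.

Suppose first that the class contains a head. Put $s_h=u^\top K_h^0u$ and $p_h=(K_h^1)^\top u$. Fix a real $u$ such that all $s_h\ne0$, the $|p_h|$ are positive and distinct, and no $V_h$ has range inside $\mathbb Ru$. Such a $u$ exists by (A2), since the quadratic forms $|p_h|^2$ have distinct traces. As a function of $v$, the sum is a constant plus
$$\sum_h\sigma(s_h-p_h\cdot v)V_h(u-v)+\sigma(s_h+p_h\cdot v)V_h(u+v).$$
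Let $h$ maximize $|p_h|$, and set $\Gamma=\{v\in\Sigma:p_h\cdot v=s_h-\mathrm i\pi\}$. This is a complex sphere of nonzero radius in an affine hyperplane, so it is connected and affinely spans that hyperplane. The first term for $h$ has a pole along $\Gamma$.

No other term has a pole along $\Gamma$. The second argument for $h$ equals $2s_h-\mathrm i\pi$, which is not a pole. For $h'\ne h$, either the arguments are nonconstant on $\Gamma$, or $p_{h'}=\mu p_h$ with $|\mu|<1$. In the latter case their imaginary parts have modulus less than $\pi$.

Finally, the vectors $u-v$ with $v\in\Gamma$ span $\mathbb C^d$, because the hyperplane does not contain the real point $u$. So $u\wedge V_h(u-v)$ is not identically zero on $\Gamma$, and the pole survives.

If the class contains only neurons, the sum is $\sum_i(2\sigma(w_i\cdot u)-1)(w_i\cdot u)D_iu$. Choose the largest $|w_i|$ and let $\Gamma=\{u\in\Sigma:w_i\cdot u=\mathrm i\pi\}$. As before, no other neuron has a pole along $\Gamma$. The factor $u\wedge D_iu=(b_i'\cdot u)\,u\wedge b_i$ is not identically zero there, since $\Gamma$ is connected and spans $\mathbb C^d$. This proves the claim.

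*Step 4 (the coefficients have $2^\kappa$ branches).* The competitor's embedding $\widetilde E$ is nonzero, because $h_0$ is nonconstant. By analyticity, choose $(x',x_0)\in O$ such that $\widetilde Ex'\ne0$, $\widetilde Ex_0\ne0$, and all the wedges in Step 3 are nonzero. Choose $\xi$ not parallel to $x_0$ such that the ratios $q_\alpha(\xi)/q_\alpha(x_0)$ are distinct. Restrict to $x=x_0+\zeta\xi$, with $x'$ fixed.

Each quadratic $q_\alpha(x_0+\zeta\xi)$ has two conjugate nonreal roots. No two share a root, since they would then be proportional. A loop around one root flips the sign of $\sqrt{q_\alpha}$ and of no other square root. Such loops can be chosen to avoid any countable set not containing their base point. Continuing (7) therefore realizes all $2^\kappa$ sign patterns.

These patterns give distinct germs of $(h_0,h_1)$ at every real base point. Patterns that differ on the class of $P_C$ give opposite values of $h_0\neq0$. For two other patterns, equality of $h_1$ and injectivity of $U$ would give
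$$\sum_{\alpha\in\mathcal A}\pm\,x\wedge\omega_\alpha\equiv0,$$
where $\mathcal A\ne\varnothing$ is the set of classes on which they differ. Continue this identity along a loop that flips a single $\alpha\in\mathcal A$, and subtract. Then $x\wedge\omega_\alpha$ vanishes on the whole real line, contradicting its value at $\zeta=0$.

*Step 5 (the competitor has at most $2^{\widetilde C+1}$ branches).* Start with a small interval $J$ around $0$, which we will shrink finitely many times. We show by induction that each competitor state at the second position has an asymptotic expansion
$$t\,y_0(\zeta)+y_1(\zeta)+t^{-1}y_2(\zeta)+\cdots,\qquad y_0\ne0\text{ on }J.$$
We also show that any finite number of its coefficients are produced by a program with one initial square root and one more for each control passed. The same induction gives expansions at the first position. By causality those coefficients do not depend on $\zeta$, so they enter as constants.

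Initially $y_0=\widetilde Ex$, and we adjoin the root $|y_0|$. The expansion of $N$ has coefficients that are polynomials in the $y_k$ and $1/|y_0|$. The Taylor coefficients of a subblock use only polynomials, exponentials and reciprocals of positive denominators. Its output is bounded, so it leaves $y_0$ unchanged. Thus any number of subblocks require no new root.

At a control, shrink $J$ so that the set of active features with maximal leading score is constant. The other features have exponentially small weights. The common leading score cancels from the softmax of the maximizers. Their weights therefore have expansions in $1/t$ that require no new root, with limits $\rho_q^\infty$. The new leading coefficient is
$$\sum_q\rho^\infty_q(I+\widetilde M_q)\,y_0 .$$
It is nonzero by invertibility, and adjoining its norm costs one root. This completes the induction.

The first two output coefficients are thus produced by a program with at most $\widetilde C+1$ roots. By Step 1 they equal $(h_0,h_1)$ on $J$. Lemma A.3 and Step 4 give $2^\kappa\le2^{\widetilde C+1}$, which proves both cases. □

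*Proof of Corollary 3.3.* (a) If $\widetilde C=0$, then $\kappa=1$. Each $T_\ell$ is therefore a positive multiple of an orthogonal matrix. Since $\operatorname{rank}M_\ell<d$, it fixes a nonzero vector, so the multiple is one. The converse follows from (4).

(b) The hypotheses of Theorem 3.2(ii) exclude finitely many algebraic sets. Each is proper: take distinct router rows and all $M_{c,q}=e_1e_1^\top$. □

### A.3 Proof of Theorem 3.4

On two-token inputs, the backbone depends only on the coordinates
$$\vartheta=\big(E,\ U,\ (w,D)\text{ for each neuron},\ (\operatorname{sym}K^0,K^1,V)\text{ for each head}\big).$$
We let these vary freely, without rank constraints. The network (3) is analytic in $(\vartheta,M)$ and in its input. Dots denote derivatives at the given backbone with $M=0$.

**Lemma A.4** (No first-order cancellation). *Let Assumption 3.1 hold. Suppose that $\dot EE^{-1}$ and all $\dot M_{\ell,\ell-1}$ are symmetric. If $\dot F=0$ on all two-token inputs, then $(\dot\vartheta,\dot M)=0$.*

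*Proof.* Change the input variable so that $E=I$. Write $\varphi_j=f_j\circ N$, evaluated at $z_{j-1}$, and let $\mathrm d$ denote the derivative in the state. Define
$$S_\ell=\dot E+\sum_{s<e\le\ell}\dot M_{es},\qquad H_{\ell j}=\sum_{s<j<e\le\ell}\dot M_{es},\qquad y_\ell=\dot z_\ell-S_\ell z_\ell .$$
Differentiating (3) and substituting $z_s=X+\sum_{j\le s}\varphi_j$ gives

$$y_\ell=\sum_{j\le\ell}\Big(\dot f_j\circ N+\mathrm d\varphi_j[S_{j-1}z_{j-1}]-(S_j+H_{\ell j})\varphi_j+\mathrm d\varphi_j[y_{j-1}]\Big). \tag{8}$$

Take $X=t(x',x)$ with $t\to\infty$, and put $v=x'/|x'|$ and $u=x/|x|$. All normalized states converge to $(v,u)$. For each token,

$$\mathrm dN(z)[y]=\frac{y-(N(z)\cdot y)N(z)}{\sqrt{|z|^2+\varepsilon}},\qquad \mathrm dN(z)[z]=\frac{\varepsilon N(z)}{|z|^2+\varepsilon},\qquad \mathrm dN(z)[\Omega z]=\Omega N(z) \tag{9}$$

for skew-symmetric $\Omega$. In particular $\mathrm d\varphi_j=O(1/t)$, so (8) gives $y_\ell=O(1)$.

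*Step 1 (the readout).* We have $\dot UN(z_L)+U\,\mathrm dN(z_L)[S_Lz_L+y_L]=0$. In the limit,
$$\dot Uu+US_Lu=(u\cdot S_Lu)\,Uu .$$
Apply a left inverse of $U$. Every unit vector $u$ is then an eigenvector of one fixed matrix, with eigenvalue $u\cdot S_Lu$. This eigenvalue must be constant. Hence $S_L=\lambda_LI+\Omega_L$ with $\Omega_L$ skew, and $\dot U=-U\Omega_L$.

By (9), the exact identity reduces to $U\,\mathrm dN(z_L)[\lambda_Lz_L+y_L]=0$. The map $\mathrm dN$ is invertible because $\varepsilon>0$, so $y_L=-\lambda_Lz_L$. Since $y_L$ is bounded, $\lambda_L=0$ and $y_L\equiv0$.

*Step 2 (each $S_j$ is scalar plus skew).* The limit of $y_L=0$ at the second position is

$$\sum_j\Big(\dot f_j+\mathrm df_j[\Pi_vS_{j-1}v,\ \Pi_uS_{j-1}u]-(S_j+H_{Lj})f_j\Big)=0\quad\text{on }\mathbb S\times\mathbb S. \tag{10}$$

Take a gate $a$ of subblock $j$ and write $S=S_{j-1}$. By Lemma A.1, the coefficient of $\sigma(a)^2$ vanishes. Since $o\not\equiv0$ and $\Sigma^2$ is irreducible,
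$$\dot a+\mathrm da[Sv,Su]-(v\cdot\nabla_va)(v\cdot Sv)-(u\cdot\nabla_ua)(u\cdot Su)=0\quad\text{on }\Sigma^2 .$$
The last two terms have degree two more than the first two. By Lemma A.2, their sum vanishes on $\Lambda^2$.

For a neuron this says $(w\cdot u)(u\cdot Su)=0$. For a head, the part of degree three in $v$ gives $(u^\top K^1v)(v\cdot Sv)=0$. In both cases the quadratic form of $S$ vanishes on $\Lambda$, so it is a multiple of $u\cdot u$. Thus $S_{j-1}=\lambda_{j-1}I+\Omega_{j-1}$ with $\Omega_{j-1}$ skew.

*Step 3 (separating the subblocks).* Equation (10) now reads $\sum_j\psi_j=0$, where
$$\psi_j=\dot f_j+\mathrm df_j[\Omega_{j-1}\,\cdot\,]-(S_j+H_{Lj})f_j .$$
Our coordinate family is closed under linear maps on the input and output of a subblock. Hence $\psi_j$ is the derivative of $f_j$ along some direction in its own coordinates. Let $a_i^\sharp$ and $o_i^\sharp$ be the induced variations of (5).

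Lemma A.1 gives $o_ia_i^\sharp=0$ from $\sigma(a_i)^2$, and $o_i^\sharp+o_ia_i^\sharp=0$ from $\sigma(a_i)$. Thus $a_i^\sharp=0$ and $o_i^\sharp=0$ on $\mathbb S\times\mathbb S$. For a neuron, this forces the variations of $w$ and then $D$ to vanish. For a head, separating the even and odd parts in $v$ forces those of $\operatorname{sym}K^0$, $K^1$ and $V$ to vanish.

The direction is therefore zero, and $\psi_j=0$ at both positions for all inputs. By (9), equation (8) becomes

$$y_\ell=\sum_{j\le\ell}\Big(G_{\ell j}\varphi_j+\lambda_{j-1}\mathrm d\varphi_j[z_{j-1}]+\mathrm d\varphi_j[y_{j-1}]\Big),\qquad G_{\ell j}:=H_{Lj}-H_{\ell j}=\sum_{s<j,\ e>\ell}\dot M_{es}. \tag{11}$$

*Step 4 (bypasses vanish).* The middle term of (11) is $O(t^{-2})$, and $G_{Lj}=0$. Moreover $y_\ell\to\sum_{j\le\ell}G_{\ell j}f_j(v,u)$. At the second position, the limit of $ty_L=0$ has a part proportional to $1/|x'|$ and a part proportional to $1/|x|$. These norms vary independently of $(v,u)$, so both parts vanish. The second gives
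$$\sum_{j<\ell}\mathrm d_uf_\ell\big[\Pi_uG_{\ell-1,j}f_j\big]=0\quad\text{on }\mathbb S\times\mathbb S .$$
Fix $j<\ell$ and write $G=G_{\ell-1,j}$. Take gates $i$ in subblock $\ell$ and $k$ in subblock $j$. Lemma A.1, applied to the coefficient of $\sigma(a_i)^2\sigma(a_k)$, gives
$$\nabla_ua_i\cdot Go_k-(u\cdot\nabla_ua_i)(u\cdot Go_k)=0\quad\text{on }\Sigma^2 .$$
By Lemma A.2, the second product vanishes on $\Lambda^2$. Its first factor is not identically zero there by (A2), so $u\cdot Go_k=0$ on $\Lambda^2$.

For a neuron this reads $(w\cdot u)(b'\cdot u)(u\cdot Gb)=0$, so $Gb=0$. For a head, the part linear in $v$ gives $GV=0$. By (A4), $G=0$.

Thus $G_{mj}=0$ for all $1\le j\le m\le L$. With $G_{m0}:=0$, every bypass satisfies
$$\dot M_{m+1,j-1}=G_{mj}-G_{m,j-1}-G_{m+1,j}+G_{m+1,j-1}=0\qquad(1\le j\le m<L).$$

*Step 5 (scalars vanish).* Every $S_j$ is now symmetric, so all $\Omega_j=0$. Equation (11) gives $y_\ell=O(t^{-2})$. By (9), the part of the limit of $t^2y_L=0$ proportional to $1/|x|^2$ yields
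$$\sum_j\lambda_{j-1}\,\mathrm d_uf_j[u]=0 .$$
For a gate $i$ in subblock $j$, the coefficient of $\sigma(a_i)^2$ is $-\lambda_{j-1}(u\cdot\nabla_ua_i)\,o_i$. Lemma A.1 gives $\lambda_{j-1}=0$.

Hence all $S_j=0$, and so $\dot E=0$, $\dot M=0$ and $\dot U=0$. The directions shown to vanish in Step 3 are now the remaining coordinates of $\dot\vartheta$. □

**(i) Keeping $C$ controls.** For $(\theta',M')$ near $(\theta,0)$, let $Q_0$ be the orthogonal polar factor of $E'E^{-1}$. Recursively, let $Q_\ell$ be the orthogonal polar factor of $T'_\ell Q_{\ell-1}$. Applying (4) gives a **normal form** $(\hat\theta',\hat M')$ that computes the same function. It depends smoothly on $(\theta',M')$ and fixes $(\theta,0)$.

In normal form, $\hat E'E^{-1}$ and all skip maps are symmetric positive definite. Consequently $\|\hat M'_{\ell s}\|$ equals the defect of $M'_{\ell s}$. In particular, zero blocks stay zero.

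The coordinates of all normal forms lie in the linear space where $E'E^{-1}$ and the $M'_{\ell,\ell-1}$ are symmetric. By Lemma A.4, every nonzero direction in this space gives a nonzero analytic function $\dot F$. The space is finite-dimensional. We can therefore choose finitely many rational two-token prefixes of points of $\mathcal X$ such that evaluation on them has injective derivative on this space at the base point. Denote this evaluation map by $\operatorname{ev}$.

An immersion is locally bi-Lipschitz. Using causality, for small $\eta$ and $\gamma$ we obtain

$$\|F_{\theta,M}-F_{\theta',M'}\|_{\mathcal X}\ \ge\ \|\operatorname{ev}(\theta,M)-\operatorname{ev}(\theta',M')\|_\infty\ \ge\ \beta\big(\|\hat\vartheta-\hat\vartheta'\|+\|\hat M-\hat M'\|\big). \tag{12}$$

If $\Delta_{C+1}(M)>0$, one of the $C+1$ largest blocks of $\hat M$ is zero in $\hat M'$. This proves the lower bound.

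For the upper bound, take $\theta'=\hat\theta$ and keep the $C$ largest blocks of $\hat M$. This choice is admissible for small $\gamma$. Each deleted block has norm at most $\Delta_{C+1}(M)$, and the output is locally Lipschitz in the parameters, uniformly on $\mathcal X$.

**(ii) Unrestricted weights.** The real exponential field is o-minimal (Wilkie, 1996). We use the following standard facts about its definable sets (van den Dries and Miller, 1996):

- The dimension of the image of a definable $C^1$ map on an open set equals the maximal rank of the map.
- A definable set of dimension $k$ is locally a $k$-dimensional $C^1$ manifold outside a definable subset of smaller dimension. Its closure has dimension $k$.
- A definable set with empty interior has Lebesgue measure zero.

Fix any finite set of rational two-token inputs. The map $e(\theta')=\operatorname{ev}(\theta',0)$ is analytic and definable on the entire weight space. Let $Y$ be its image and $k$ its maximal rank. Let $Y_0\subset Y$ be the exceptional subset in the second fact.

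By analyticity, $e$ has rank $k$ outside a null set. Every nonempty open set of weights therefore has an image containing a $k$-dimensional manifold. So $e^{-1}(Y_0)$ has empty interior and is null.

Consequently, for almost every $\theta$, the set $Y$ is a $k$-manifold near $e(\theta)$ and $e$ is a submersion onto it at $\theta$. Every point of $Y$ sufficiently close to $e(\theta)$ then equals $e(\theta'')$ for some $\|\theta''-\theta\|\le\eta$. There are countably many rational test sets, so almost every $\theta$ has this property for all of them, including the one chosen in (i).

Now let $\theta'$ be arbitrary, and take $\beta\le1$. If its error exceeds $\Delta_1(M)$, the lower bound holds. Otherwise $e(\theta')-e(\theta)=O(\gamma)$, since $\Delta_1(M)\le\|M\|\le\gamma$. For small $\gamma$ we have $e(\theta')=e(\theta'')$ with $\|\theta''-\theta\|\le\eta$. Applying the second inequality of (12) to $\theta''$ proves the lower bound. The upper bound follows from (i).

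**(iii) Any strength.** Fix one nondegenerate $\theta$ as in (ii), together with its test set. In one of the chosen blocks take $M=\tau e_1e_1^\top$, realized by varying $B$ from zero with $A$ fixed. By (12), for small $\tau$ its test values are at distance at least $\beta|\tau|$ from those of all nearby control-free models. The derivative in $\tau$ therefore lies outside the range of $\mathrm de(\theta)$.

Thus the analytic map $(\theta,A,B)\mapsto\operatorname{ev}(\theta,BA)$ has rank at least $k+1$ at one point, and hence on a dense open set. The preimage of the $k$-dimensional set $\overline Y$ is definable with empty interior, so it is null. Outside this preimage, the test values have positive distance from $Y$. □

### A.4 Proof of Proposition 3.5

(a) The normal form of a weak rotation control has $Q_0=I$, $Q_\ell=T_\ell\cdots T_1$ and $\hat M=0$. By (12), its function determines all the matrices $Q_\ell^\top VQ_{\ell-1}$ and $Q_\ell^\top DQ_{\ell-1}$. By (A4), these determine $Q_\ell$ from $Q_{\ell-1}$, and hence determine every $\Omega_\ell$. The recovery is locally Lipschitz, so it preserves dimension.

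The matrices $BA-(BA)^\top$ are exactly the skew matrices of rank at most $2r$. They form a set of dimension $r(2d-2r-1)$. The matrices of rank at most $r$ form a set of dimension $r(2d-r)$.

(b) Put $m=\min\{r(j'-j),\lfloor d/2\rfloor\}$. Let $T_j,\dots,T_{j'-1}$ rotate $m$ mutually orthogonal planes by small nonzero angles, with at most $r$ planes per subblock. Set the other skip maps to $I$. Their product $P$ satisfies $\operatorname{rank}(P-I)=2m$.

Let $\mathsf W_j$ and $\mathsf W_{j'}$ be the matrices whose rows are the gate vectors $w$ of the two subblocks. They are injective by (A4). The normal form of a control-free $\theta'$ uses a single orthogonal matrix $Q$ at all depths. If $\theta'$ computes the same function, (12) gives
$$\mathsf W'_jQ=\mathsf W_j,\qquad \mathsf W'_{j'}Q=\mathsf W_{j'}P .$$
The two weight updates therefore have the ranks of $Q^\top-I$ and $PQ^\top-I$. The difference of these matrices is $(P-I)Q^\top$, which has rank $2m$. One of the two updates has rank at least $m$. □
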